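\documentclass[preprint]{elsarticle}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\bn}{\mathbf n}
\newcommand{\bj}{\mathbf j}
\newcommand{\bk}{\mathbf k}
\newcommand{\un}{\underline n}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Real eigenvalues, outliers and spectral localization for flipped blurring matrices with reflective and anti-reflective boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferrari, Furci and Serra-Capizzano studied flipped blurring matrices with reflective or anti-reflective boundary conditions and found their limiting eigenvalue distribution for bounded symbols. We describe these nonsymmetric matrices more finely. For a class of finitely supported point spread functions (PSFs), containing all one-dimensional, all separable and all $3\times\cdots\times3$ PSFs, we give an explicit symmetrizer and bound the number of non-real eigenvalues by a sign count. For $3\times\cdots\times3$ PSFs the whole spectrum is real. For every finitely supported one-dimensional PSF, all but boundedly many of the $n$ eigenvalues lie within $O(\log n/n)$ of the corresponding samples of the rearranged spectral symbol. In any dimension we obtain the optimal order for the number of outliers (continuous symbols, uniformly convergent truncations) and for the rate of convergence of the distribution (finitely supported PSFs, $C^2$ test functions). The distribution also extends to integrable symbols with $L^1$-convergent truncations. An exact reduction of the anti-reflective spectrum to reflective ones makes these results valid for both boundary conditions.
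\end{abstract}

\begin{keyword}
flipped matrices, boundary conditions, eigenvalue distribution, spectral localization, image deblurring\\ 15A18, 15B05, 65F15, 94A08
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Reversing the order of the rows makes a real Toeplitz matrix symmetric, and Pestana and Wathen \cite{PW} used this fact to apply MINRES to nonsymmetric Toeplitz systems. If $f$ is the generating function, the eigenvalues of the flipped matrices are distributed as $\psi_{|f|}={\rm diag}(|f|,-|f|)$; see \cite{F19,MP19} for one level and \cite{F21,MP21} for several levels. Localization results for these symmetric matrices are given in \cite{BEG}.

Flipping was brought to image deblurring in \cite{DFG}. In that setting the reflective \cite{NCT} and anti-reflective \cite{Se} boundary conditions (BCs) are more accurate than the zero ones, but the flipped matrix is no longer symmetric. The main theorem of Ferrari, Furci and Serra-Capizzano \cite[Theorem 4]{FFS} states that the distribution $\psi_{|f|}$ persists for bounded $f$, and that the range of $\psi_{|f|}$ is a strong cluster for continuous $f$ in one dimension. It gives no rate and does not say which eigenvalues are real, although the experiments in \cite{FFS} count the non-real ones. Sharper localization and integrable symbols are left there as open problems.

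We strengthen these eigenvalue statements, for both BCs. Let $N$ be the matrix size and $\un$ the shortest side of the image.
\begin{itemize}
\item For finitely supported PSFs that admit a \emph{weight} (Definition \ref{def:weight}), the flipped matrix is exactly symmetrized by an explicit matrix. The sign of the weight controls the number of non-real eigenvalues at every size. Every one-dimensional PSF has a weight, whereas a general two-dimensional one does not.
\item For every finitely supported one-dimensional PSF, we locate all but $O(1)$ eigenvalues individually, with error $O(\log n/n)$. Under a sign condition, which holds if $|f|$ is strictly monotone on $[0,\pi]$, all but $O(1)$ are real and the error is $O(1/n)$.
\item In any dimension there are $O(N/\un)$ outliers if $f$ is continuous and the truncated symbols converge uniformly. For finitely supported PSFs the distribution converges at rate $O(1/\un)$ on $C^2$ test functions. Both orders are optimal. The distribution itself only needs convergence of the truncated symbols in $L^1$.
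\end{itemize}

The structural ingredients are the symmetrizer and a similarity that expresses the anti-reflective spectrum through reflective ones. To our knowledge both are new for nonsymmetric PSFs. For strongly symmetric PSFs the spectra are known explicitly \cite{NCT,ADS}. The other tools are established ones. The inertia argument comes from the theory of indefinite inner products \cite{GLR}, the use of the Schur form from \cite{Ka,BS}, and the counting of zeros of perturbation determinants from works such as \cite{DHK}. The description of outliers by a limiting determinant goes back to Widom \cite{Wi}. Koekenbier and Schulz-Baldes \cite{KS} use it to compute limit spectra of locally perturbed block Toeplitz matrices, while our concern is with rates and with the position of each eigenvalue. For reflective BCs, the passage to integrable symbols is a short application of a classical weak-type inequality \cite{GK,Ran}, and we claim no novelty for that argument.

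Section \ref{sec:notation} collects notation and tools. Section \ref{sec:BCs} introduces the BCs and proves the two structural identities. Section \ref{sec:main} contains the main theorems, Section \ref{sec:ex} gives examples on their sharpness, and Section \ref{sec:end} lists the remaining questions.

\section{Notation and preliminaries}\label{sec:notation}

We write $\|X\|$, $\|X\|_1$, $\|X\|_2$ for the spectral, trace and Frobenius norms, and $\Re X=(X+X^*)/2$, $\Im X=(X-X^*)/(2\iota)$, where $\iota^2=-1$. Eigenvalues are counted with algebraic multiplicity. For $\bn=(n_1,\dots,n_d)$ with $n_i\ge2$, put $N=n_1\cdots n_d$ and $\un=\min_in_i$. Limits are taken as $\un\to\infty$. The flip is $Y=Y_{n_1}\otimes\cdots\otimes Y_{n_d}$, where $(Y_nx)_i=x_{n+1-i}$. The positive constants $C,c$ do not depend on $\bn$ and may change from line to line.

\subsection{PSFs and symbols}

A real PSF $(h_\bj)_{\bj\in\mathbb Z^d}$ has symbol $f(\theta)=\sum_\bj h_\bj e^{\iota\langle\bj,\theta\rangle}$. A \emph{polynomial} is always a trigonometric polynomial with real coefficients, that is, the symbol of a finitely supported PSF. It is \emph{even} if it is even in each variable separately.

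A PSF of infinite support has to be cut to the size of the image. A \emph{truncation} of $f$ is a sequence of polynomials $p_\bn$ of degree less than $n_i$ in $\theta_i$. Fej\'er means of growing order converge in $L^1$ for every $f\in L^1$, and uniformly for every continuous $f$. Rectangular partial sums converge in $L^1$ for every $f\in L^2$, and uniformly for $f$ in the Wiener class. If $f$ is a polynomial, we take $p_\bn=f$.

With $d\theta$ the normalized Lebesgue measure on $[-\pi,\pi]^d$, define the probability measure $\nu$ by
\begin{equation}\label{eq:nu}
\int F\,d\nu=\frac12\int\big[F(|f(\theta)|)+F(-|f(\theta)|)\big]\,d\theta .
\end{equation}
The relation $\{B_\bn\}\sim_\lambda\psi_{|f|}$ means that $N^{-1}\sum_jF(\lambda_j(B_\bn))\to\int F\,d\nu$ for all $F\in C_c(\mathbb C)$. For continuous $f$, the support of $\nu$ is $\Sigma=\{\pm|f(\theta)|:\theta\in[-\pi,\pi]^d\}$.

\subsection{Structures and spectral tools}\label{ssec:tools}

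Let $T_\bn(f)=[h_{\mathbf i-\bj}]$ be the multilevel Toeplitz matrix. We use the following known facts.
\begin{itemize}
\item[(T1)] $\|T_\bn(f)\|\le\|f\|_\infty$ and $\|T_\bn(f)\|_1\le N\|f\|_{L^1}$ \cite{GS}. If $f\in L^1$ has real Fourier coefficients, then $YT_\bn(f)$ is symmetric and $\{YT_\bn(f)\}\sim_\lambda\psi_{|f|}$ \cite{F21,MP21}.
\item[(T2)] The eigenvalue distribution of a Hermitian sequence is unchanged by adding Hermitian matrices of the form ``rank $o(N)$ plus norm $o(1)$'' \cite{GS}. Hermitian matrices of trace norm $o(N)$ have this form.
\item[(T3)] There is an absolute constant $c_0$ such that the singular values of $\Re U$, in nonincreasing order, satisfy $\sigma_k(\Re U)\le c_0\|\Im U\|_1/k$ for every strictly upper triangular $U$ \cite{GK,Ran}.
\end{itemize}

Let $\cC_\bn(p)$ be the multilevel circulant matrix with symbol $p$. Its eigenvalues are $p(\omega_\bk)$, $\omega_\bk=(2\pi k_i/n_i)_i$, and its eigenvectors are the Fourier vectors $\varphi_\bk$. The flip maps $\varphi_\bk$ to a unimodular multiple of $\varphi_{-\bk}$. Hence the real symmetric matrix $Y\cC_\bn(p)$ leaves ${\rm span}(\varphi_\bk,\varphi_{-\bk})$ invariant, and its eigenvalues can be labelled so that
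\begin{equation}\label{eq:circ}
|\mu_\bk|=|p(\omega_\bk)|,\qquad \mu_{-\bk}=-\mu_\bk\ \text{ if }\ \bk\not\equiv-\bk \pmod{\bn}.
\end{equation}
At most $2^d$ indices satisfy $\bk\equiv-\bk$. If $g$ is even, then $\cC_\bn(g)$ acts on the same span as the scalar $g(\omega_\bk)$.

The next lemma is standard (see \cite{GLR}); we prove it in the form we need.

\begin{Lemma}\label{lem:inertia}
Let $G$ and $B$ be real, with $G$ and $GB$ symmetric. Then $\ker G$ is invariant under $B$. Let $\hat B$ be the map induced on the quotient by $\ker G$, and let $\kappa(t)$ be the number of negative eigenvalues of $G(B-tI)$. If $s<t$ are not eigenvalues of $B$, then $\hat B$ has at least $|\kappa(t)-\kappa(s)|$ eigenvalues in $(s,t)$. If $G$ has $k_+$ positive and $k_-$ negative eigenvalues, then $\hat B$ has at most $2\min(k_+,k_-)$ non-real eigenvalues.
\end{Lemma}
{\bf Proof:} Invariance follows from $GB=B^TG$. In a suitable orthonormal basis, $G=\hat G\oplus0$ with $\hat G$ invertible, and $G(B-tI)=\hat G(\hat B-tI)\oplus0$. So $\kappa$ can change only across a real eigenvalue $t$ of $\hat B$, and by at most $\dim\ker(\hat B-tI)$. Since $\kappa(t)=k_-$ for $t\ll0$ and $\kappa(t)=k_+$ for $t\gg0$, at least $|k_+-k_-|$ of the $k_++k_-$ eigenvalues of $\hat B$ are real. \hfill$\square$

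\section{Reflective and anti-reflective boundary conditions}\label{sec:BCs}

A vector $x\in\mathbb C^n$ is extended to $\mathbb Z$ by imposing, for $j\ge1$,
\[
\begin{array}{lll}
\text{reflective (R):}& x_{1-j}=x_j,& x_{n+j}=x_{n+1-j};\\[2pt]
\text{anti-reflective (AR):}& x_{1-j}=2x_1-x_{1+j},\quad& x_{n+j}=2x_n-x_{n-j}.
\end{array}
\]
For $p=\sum_jh_je^{\iota j\theta}$, the blurring matrix is defined by $(A_n^{BC}(p)x)_i=\sum_jh_jx_{i-j}$, $1\le i\le n$. In $d$ dimensions the extension is made along each axis in turn, as in \cite{Se,FFS}. Thus $A^{BC}_\bn(p)$ is linear in $p$, and
\[
A_\bn^{BC}(e^{\iota\langle\bj,\theta\rangle})=A_{n_1}^{BC}(e^{\iota j_1\theta})\otimes\cdots\otimes A_{n_d}^{BC}(e^{\iota j_d\theta}).
\]
We set $B_\bn^{BC}(p)=YA_\bn^{BC}(p)$.

If $p$ has degree at most $n_i$ in $\theta_i$, then $A^R_\bn(p)=\Pi\,T_{3\bn}(p)E$. Here $E$ reflects once across each face, so that $\|E\|=3^{d/2}$, and $\Pi$ is a restriction. By (T1),
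\begin{equation}\label{eq:norms}
\|A^R_\bn(p)\|\le3^{d/2}\|p\|_\infty,\qquad \|A^R_\bn(p)\|_1\le3^{3d/2}N\|p\|_{L^1}.
\end{equation}
For a fixed polynomial $p$, the matrices $A^R_\bn(p)-T_\bn(p)$ and $A^R_\bn(p)-\cC_\bn(p)$ have bounded norm and $O(N/\un)$ nonzero rows.

Let $\Delta_n:\mathbb C^n\to\mathbb C^{n-1}$ be given by $(\Delta_nx)_i=x_{i+1}-x_i$, and put $\Delta=\Delta_{n_1}\otimes\cdots\otimes\Delta_{n_d}$. For $J\subseteq\{1,\dots,d\}$, let $p^J$ be obtained from $p$ by setting $\theta_i=0$ for $i\notin J$, and let $\bn_J-\mathbf1=(n_i-1)_{i\in J}$.

\begin{Lemma}\label{lem:reduction}
For every polynomial $p$ we have $\Delta B^{AR}_\bn(p)=(-1)^dB^R_{\bn-\mathbf1}(p)\Delta$. Moreover, $B_\bn^{AR}(p)$ is similar to a block triangular matrix with diagonal blocks
\[
(-1)^{|J|}B^R_{\bn_J-\mathbf1}(p^J),\qquad J\subseteq\{1,\dots,d\},
\]
where the block for $J=\emptyset$ is the number $p(0)$.
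\end{Lemma}
{\bf Proof:} Let $d=1$, extend $x$ anti-reflectively, and put $y_i=x_{i+1}-x_i$ for $i\in\mathbb Z$. Then $y_{1-j}=y_j$ and $y_{n-1+j}=y_{n-j}$ for $j\ge1$, so $y$ is the reflective extension of $\Delta_nx$. Differences commute with convolution, hence $\Delta_nA^{AR}_n(p)=A^R_{n-1}(p)\Delta_n$. Also $\Delta_nY_n=-Y_{n-1}\Delta_n$, and $B_n^{AR}(e^{\iota j\theta})$ fixes the constant vectors. In the coordinates $(x_1,\Delta_nx)$, which do not depend on $j$, the matrix $B_n^{AR}(e^{\iota j\theta})$ therefore becomes
\[
\begin{pmatrix}1&*\\0&-B^R_{n-1}(e^{\iota j\theta})\end{pmatrix}.
\]
Tensor products and linearity give both claims. \hfill$\square$

\medskip
Put $\xi_k=k\pi/n$ and $v_k=(\cos((i-\frac12)\xi_k))_{i=1}^n$ for $0\le k<n$. These vectors form an orthogonal basis, the cosine basis, and the reflective extension of $v_k$ is given by the same formula. With $\xi_\bk=(k_i\pi/n_i)_i$ and $v_\bk=v_{k_1}\otimes\cdots\otimes v_{k_d}$, it follows that for even $s$
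\begin{equation}\label{eq:cos}
Yv_\bk=(-1)^{k_1+\dots+k_d}v_\bk,\qquad A^R_\bn(s)v_\bk=s(\xi_\bk)v_\bk,\qquad A^R_\bn(ps)=A^R_\bn(p)A^R_\bn(s).
\end{equation}
Since $\sin j\theta/\sin\theta$ is an even polynomial, every polynomial has a unique decomposition
\[
f=\sum_{S\subseteq\{1,\dots,d\}}b_S\prod_{i\in S}\iota\sin\theta_i,\qquad b_S\ \text{even}.
\]
By \eqref{eq:cos}, $A^R_\bn(f)=\sum_SP_SA^R_\bn(b_S)$, where $P_S=A^R_\bn(\prod_{i\in S}\iota\sin\theta_i)$.

\begin{Definition}\label{def:weight}
An even polynomial $\beta\not\equiv0$ is a \emph{weight} for $f$ if, for each nonempty $S$, the ratio $b_S/\beta$ does not depend on the variables $\theta_i$ with $i\in S$. Equivalently,
\begin{equation}\label{eq:weight}
\beta(\theta)\,b_S(\theta')=\beta(\theta')\,b_S(\theta)\quad\text{whenever }\theta_i=\theta_i'\text{ for all }i\notin S.
\end{equation}
\end{Definition}

\begin{Remark}\label{rem:weights}\rm
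The following cases are immediate from the definition.
\begin{enumerate}
\item For $d=1$ every polynomial has a weight: $\beta=\im f/\sin\theta$, or $\beta=1$ if $\im f\equiv0$.
\item Every $3\times\cdots\times3$ PSF, that is, every $f$ of degree at most one in each variable, has weight $1$.
\item A separable symbol $f_1(\theta_1)\cdots f_d(\theta_d)$ has as a weight the product of the weights of its factors.
\item For $d=2$, a centrally symmetric PSF has weight $b_{\{1,2\}}$, or $1$ if $b_{\{1,2\}}\equiv0$.
\item If $f$ has weight $\beta$, and $s_0$ and $s\not\equiv0$ are even, then $s_0+sf$ has weight $s\beta$. So the class is closed under convolution with strongly symmetric blurs.
\end{enumerate}
\end{Remark}

\begin{Lemma}\label{lem:sym}
Let $\beta$ be an even polynomial satisfying \eqref{eq:weight} for all nonempty $S$, and put
\[
G_J=A^R_\bn\Big(\beta\prod_{i\in J}(1-\cos\theta_i)\Big).
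\]
Then $G_JYP_SA^R_\bn(b_S)$ is symmetric whenever $S\subseteq J$.
\end{Lemma}
{\bf Proof:} In one dimension let $\Gamma=A^R_n(1-\cos\theta)=\frac12\Delta_n^T\Delta_n$ and $P=A^R_n(\iota\sin\theta)$, so that $(Px)_i=\frac12(x_{i-1}-x_{i+1})$. A reflective extension satisfies $x_1-x_0=x_{n+1}-x_n=0$, which gives $\Delta_nP=T_{n-1}(\iota\sin\theta)\Delta_n$. Hence
\[
\Gamma Y_nP=-\tfrac12\,\Delta_n^T\big(Y_{n-1}T_{n-1}(\iota\sin\theta)\big)\Delta_n ,
\]
and this is symmetric by (T1).

In $d$ dimensions the matrix in the statement is $A^R_\bn(\beta)\,M\,A^R_\bn(b_S)$. Here $M$ is the tensor product of the factors $\Gamma Y_{n_i}P$ for $i\in S$, $\Gamma Y_{n_i}$ for $i\in J\setminus S$, and $Y_{n_i}$ for $i\notin J$. In the normalized cosine basis $M$ is symmetric, and $M_{\bj\bk}=0$ unless $j_i=k_i$ for all $i\notin S$. The entries $\beta(\xi_\bj)M_{\bj\bk}b_S(\xi_\bk)$ are thus symmetric in $\bj,\bk$ by \eqref{eq:weight}. For $S=\emptyset$ the matrix is diagonal in this basis. \hfill$\square$

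\section{Main results: the flipped matrix-sequences}\label{sec:main}

Suppose that $f$ has weight $\beta$, and put $g=\beta\prod_{i=1}^d(1-\cos\theta_i)$. Define
\[
G^R_\bn=A^R_\bn(g),\qquad G^{AR}_\bn=\Delta^TG^R_{\bn-\mathbf1}\Delta .
\]
In one dimension, the reflective grid consists of the points $k\pi/n$, $0\le k<n$. The anti-reflective grid consists of the points $k\pi/(n-1)$, $0\le k<n-1$, and a second copy of $0$. In $d$ dimensions we take product grids. Let $N_+,N_-,N_0$ be the numbers of grid points at which $\beta$ is positive, negative and zero. Let $\nu_\pm$ be defined by \eqref{eq:nu} with the integral restricted to $\{\pm\beta>0\}$. Then $\nu=\nu_++\nu_-$, and we write $\|\nu_+-\nu_-\|=|\nu_+-\nu_-|(\mathbb R)\in[0,1]$.

\begin{Theorem}\label{th:main}
Let $d\ge1$, let $f\in L^1$ have real Fourier coefficients, and let $p_\bn$ be a truncation of $f$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $B_\bn=B_\bn^{BC}(p_\bn)$, with reflective or anti-reflective BCs.
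\begin{itemize}
\item[a)] If $f$ is a polynomial with weight $\beta$, then $G_\bn^{BC}B_\bn$ is symmetric, and $B_\bn$ has at most
\[
2\min(N_+,N_-)+N_0
\]
non-real eigenvalues. For $d=1$ the term $N_0$ can be omitted. In particular, the spectrum is real for every $\bn$ if $\beta>0$, as happens for every $3\times\cdots\times3$ PSF.
\item[b)] If $f$ is a polynomial with weight $\beta$, then $\liminf N^{-1}\#\{j:\lambda_j\in\mathbb R\}\ge\|\nu_+-\nu_-\|$.
\item[c)] If $f$ is any polynomial, then for every $F\in C_c^2(\mathbb C)$
\[
\frac1N\sum_j|\im\lambda_j|=O(1/\un),\qquad \frac1N\sum_jF(\lambda_j)=\int F\,d\nu+O(1/\un).
\]
\item[d)] If $f$ is continuous and $p_\bn\to f$ uniformly, then $\#\{j:\dist(\lambda_j,\Sigma)\ge\epsilon\}=O(N/\un)$ for every $\epsilon>0$.
\item[e)] If $p_\bn\to f$ in $L^1$, then $\{B_\bn\}\sim_\lambda\psi_{|f|}$.
\end{itemize}
\end{Theorem}
{\bf Proof:} For Item a), consider reflective BCs first. The symmetry is Lemma \ref{lem:sym} with $J=\{1,\dots,d\}$, summed over $S$. Let $V_J$ be the span of the $v_\bk$ with $\{i:k_i\ne0\}=J$. Since $Pv_0=0$, the term $YP_SA^R_\bn(b_S)$ annihilates $V_J$ unless $S\subseteq J$. If $S\subseteq J$, it maps $V_J$ into $\bigoplus_{J'\subseteq J}V_{J'}$. Thus $B_\bn$ is block triangular in the cosine basis, and its diagonal block on $V_J$ is the compression of $\sum_{S\subseteq J}YP_SA^R_\bn(b_S)$.

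The matrix $G_J$ is diagonal in this basis, so by Lemma \ref{lem:sym} its restriction to $V_J$ symmetrizes that block. The eigenvalues of the restriction have the signs of the corresponding numbers $\beta(\xi_\bk)$. We apply Lemma \ref{lem:inertia} to each block and add the bounds; the kernels account for at most $N_0$ further eigenvalues. If $d=1$, then $b_{\{1\}}$ is a constant multiple of $\beta$. Each $v_k$ with $\beta(\xi_k)=0$ is then an eigenvector with a real eigenvalue, so the kernels contribute no non-real eigenvalue.

For anti-reflective BCs, the symmetry follows from the first identity of Lemma \ref{lem:reduction}. Condition \eqref{eq:weight} passes to the pairs $(f^J,\beta^J)$, and the count above did not use $\beta\not\equiv0$. Adding the bounds for the blocks in Lemma \ref{lem:reduction} proves the claim, since their grids together form the anti-reflective grid.

\smallskip
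For the remaining items it suffices to treat reflective BCs, with $p_\bn$ of degree at most $n_i$ in $\theta_i$. Indeed, by Lemma \ref{lem:reduction} the anti-reflective spectrum consists of the spectrum of $(-1)^dB^R_{\bn-\mathbf1}(p_\bn)$ and at most $dN/\un$ other eigenvalues. The measure $\nu$ is symmetric about $0$, and in Item c) the other eigenvalues are uniformly bounded by \eqref{eq:norms}.

\smallskip
For Item b), let $X=Y\cC_\bn(f)$, with eigenvalues $\mu_\bk$ as in \eqref{eq:circ}. For real $t$, the matrices
\[
G^R_\bn(B_\bn-tI)=YA^R_\bn(g)A^R_\bn(f)-tA^R_\bn(g)\qquad\text{and}\qquad\cC_\bn(g)(X-tI)
\]
are symmetric. They agree in every row whose index is farther than $\deg f+\deg g$ from the boundary. So their numbers of negative eigenvalues differ by $O(N/\un)$, uniformly in $t$. The second matrix has eigenvalues $g(\omega_\bk)(\mu_\bk-t)$. Lemma \ref{lem:inertia} now gives, uniformly over all real intervals $\mathcal I$,
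\begin{equation}\label{eq:local}
\#\{j:\lambda_j\in\mathcal I\}\ \ge\ \Big|\sum_{\bk:\,\mu_\bk\in\mathcal I}\sgn g(\omega_\bk)\Big|-O(N/\un).
\end{equation}
Here we replaced $\mathcal I$ by an open interval that contains the same eigenvalues of $B_\bn$ and $X$ and has none at its endpoints.

If the endpoints of $\mathcal I$ are not atoms of $\nu$, then by \eqref{eq:circ} the sum in \eqref{eq:local} is, up to $O(1)$, $N$ times a Riemann sum of a bounded function that is continuous almost everywhere. It equals $N(\nu_+-\nu_-)(\mathcal I)+o(N)$. We add \eqref{eq:local} over a finite partition of $\mathbb R$ into such intervals, let $\un\to\infty$, and take the supremum over the partitions.

\smallskip
For Items c) and e), write $B_\bn=X+Z$ with $X$ symmetric. Take a Schur form $Q^*B_\bn Q=D+U$, with $D={\rm diag}(\lambda_j)$ and $U$ strictly upper triangular. Then $\Im D$ and $\Im U$ are the diagonal and off-diagonal parts of $Q^*(\Im Z)Q$. Therefore
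\begin{equation}\label{eq:schur}
\sum_j|\im\lambda_j|\le\|Z\|_1,\qquad\|\Im U\|_1\le2\|Z\|_1,\qquad\|\Re U\|_2=\|\Im U\|_2\le\|Z\|_2 .
\end{equation}

In Item c) take $X=Y\cC_\bn(f)$, so that $\|Z\|_1$ and $\|Z\|_2^2$ are $O(N/\un)$. This gives the first estimate, and allows us to replace $F(\lambda_j)$ by $\phi(\re\lambda_j)$, where $\phi=F|_{\mathbb R}$. Let $H=\Re D+\Re U=Q^*(X+\Re Z)Q$. Expanding $\phi$ about $H_{jj}=\re\lambda_j$ and using the spectral theorem, we get
\[
|\phi(H)_{jj}-\phi(H_{jj})|\le\tfrac12\|\phi''\|_\infty\big((H^2)_{jj}-H_{jj}^2\big).
\]
Summing over $j$ and using Lidskii's theorem \cite{Bh},
\[
\Big|\sum_j\phi(\re\lambda_j)-\tr\phi(X)\Big|\le\tfrac12\|\phi''\|_\infty\|\Re U\|_2^2+\|\phi'\|_\infty\|\Re Z\|_1=O(N/\un).
\]
Finally $\tr\phi(X)=N\int\phi\,d\nu+O(N/\un)$ by \eqref{eq:circ}, because $\phi(\pm|f|)$ is Lipschitz.

In Item e) take $X=YT_\bn(f)$. For any fixed polynomial $q$, (T1) and \eqref{eq:norms} give
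\[
\|Z\|_1\le3^{3d/2}N\|p_\bn-q\|_{L^1}+O(N/\un)+N\|q-f\|_{L^1}.
\]
Since $q$ can be arbitrarily close to $f$, we have $\|Z\|_1=o(N)$. By \eqref{eq:schur} and (T3), $\Re U$ is of the form ``rank $o(N)$ plus norm $o(1)$''. Now $\Re D=Q^*(X+\Re Z)Q-\Re U$, so $\{\Re D\}\sim_\lambda\psi_{|f|}$ by (T1) and (T2). The first bound in \eqref{eq:schur} and the uniform continuity of the test functions give the claim.

\smallskip
For Item d), put $\delta=\epsilon/4$ and fix a polynomial $q$ with $\|f-q\|_\infty<3^{-d/2}\delta$. Write $B_\bn=X+E+R$, where
\[
X=Y\cC_\bn(q),\qquad E=B^R_\bn(p_\bn-q),\qquad R=B^R_\bn(q)-X .
\]
For large $\un$ we have $\|E\|\le\delta$ by \eqref{eq:norms}. The spectrum of $X$ lies within $\delta$ of $\Sigma$, and $R$ has bounded norm and rank $r=O(N/\un)$.

The set $\Omega=\{z:\dist(z,\Sigma)>3\delta\}\cup\{\infty\}$ is connected, because $\Sigma\subset\mathbb R$. On it $\|(zI-X-E)^{-1}\|\le1/\delta$. Hence
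\[
\cD(z)=\det\big(I-R(zI-X-E)^{-1}\big)
\]
is holomorphic on $\Omega$, with $\cD(\infty)=1$ and $|\cD|\le(1+\|R\|/\delta)^r$. Its zeros are the eigenvalues of $B_\bn$ in $\Omega$. If $\mathcal G$ is the Green function of $\Omega$ with pole at $\infty$, the Poisson--Jensen inequality \cite{Rans} gives
\[
\sum_{\lambda_j\in\Omega}\mathcal G(\lambda_j)\le r\log(1+\|R\|/\delta).
\]
On $\{z:\dist(z,\Sigma)\ge4\delta\}$ the function $\mathcal G$ has a positive lower bound independent of $\bn$. The claim follows. \hfill$\square$

\begin{Remark}[Comparison with \cite{FFS}]\rm
Item e), applied to partial sums, contains the eigenvalue distribution in \cite[Theorem 4 f)]{FFS}. For uniformly convergent truncations, Item d) extends the eigenvalue cluster in \cite[Theorem 4 g)]{FFS} to all $d$.

We have not used the bounds on $W_\bn=A_\bn^{BC}-T_\bn(f)$ stated in \cite{FFS}, because they need additional hypotheses. Take partial sums of order $n-1$. For the continuous symbol $\sum_{k\ge1}k^{-2}e^{\iota2^k\theta}$ and reflective BCs, $\|W_n\|_1^2\ge\|W_n\|_2^2\ge\sum_{2^k<n}2^kk^{-4}\to\infty$. For the bounded symbol with $h_k=1/k$, $k\neq0$, and anti-reflective BCs, the $(1,1)$ entry of $W_n$ is $2\sum_{k=1}^{n-1}1/k$. Finally, for $f=e^{\iota\theta_1}$ the reflective correction is $e_1e_1^T\otimes I$, so Items b) and c) of that theorem do not hold for $d\ge2$.
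\end{Remark}

In one dimension the eigenvalues can be located individually. Let
\[
\psi(s)=\inf\{t:\nu((-\infty,t])\ge s\},\qquad 0<s\le1,
\]
be the nondecreasing rearrangement of $\psi_{|f|}$.

\begin{Theorem}\label{th:1d}
Let $d=1$ and let $f$ be a polynomial. Order the eigenvalues $\lambda_1,\dots,\lambda_n$ of $B_n^{BC}(f)$ by nondecreasing real part. There are constants $C,c>0$, a finite set $\Lambda\subset\mathbb C\setminus\Sigma$ and positive integers $k_\zeta$, $\zeta\in\Lambda$, depending only on $f$ and the BCs, such that the following hold for all large $n$.
\begin{itemize}
\item[f)] Exactly $k_\zeta$ eigenvalues lie within $e^{-cn}$ of each $\zeta\in\Lambda$. All the others lie within $C\log n/n$ of $\Sigma$.
\item[g)] For all but at most $C$ indices $j$,
\[
|\lambda_j-\psi(j/n)|\le C\,\frac{\log n}{n}.
\]
\item[h)] Suppose that $|f(\theta)|\ne|f(\theta')|$ for all $\theta,\theta'\in(0,\pi)$ with $\im f(\theta)\im f(\theta')<0$. Then, for all but at most $C$ indices $j$, the eigenvalue $\lambda_j$ is real and $|\lambda_j-\psi(j/n)|\le C/n$.
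\end{itemize}
\end{Theorem}
{\bf Proof:} The function $|f|$ is Lipschitz on $[0,\pi]$, so $\psi$ is Lipschitz on $(0,\frac12]$ and on $(\frac12,1]$. It is Lipschitz on $(0,1]$ if $\min|f|=0$. Also $\psi(1-s)=-\psi(s)$ for $s\in(0,1)\setminus\{\frac12\}$. By Lemma \ref{lem:reduction}, the anti-reflective eigenvalues are $f(0)\in\Sigma$ and those of $-B^R_{n-1}(f)$. It therefore suffices to treat $B=B^R_n(f)$.

Let $m\ge1$ bound the degree of $f$, and let $X=Y\cC_n(f)$, with eigenvalues $\mu_k$. Take $\beta$ as in Remark \ref{rem:weights}(1). Sets of angles defined by conditions on $|f|$ and $\sgn g$ are unions of a bounded number of arcs. So \eqref{eq:circ} gives, uniformly over all intervals $\mathcal I$,
\begin{equation}\label{eq:arcs}
\#\{k:\mu_k\in\mathcal I\}=n\nu(\mathcal I)+O(1),\qquad\sum_{k:\,\mu_k\in\mathcal I}\sgn g(\omega_k)=n(\nu_+-\nu_-)(\mathcal I)+O(1).
\end{equation}

\smallskip
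\emph{The limiting determinant.} Read indices modulo $n\ge2m$. The matrix $B-X$ vanishes outside the rows and columns $1-m,\dots,m$, where it equals a fixed real matrix $Z$ of order $2m$. For $z\notin\Sigma$,
\[
\cD_n(z):=\frac{\det(zI-B)}{\det(zI-X)}=\det(I-ZR_n(z)),
\]
where $R_n(z)$ is the corresponding principal submatrix of $(zI-X)^{-1}$. Put $\rho_z(\theta)=1/(z^2-f(\theta)f(-\theta))$. Since $X^2=\cC_n(|f|^2)$, we have $(zI-X)^{-1}=\cC_n(z\rho_z)+Y\cC_n(f\rho_z)$. In terms of Fourier coefficients,
\[
R_n(z)_{ij}=\sum_{l\in\mathbb Z}\Big[\widehat{z\rho_z}(i-j+ln)+\widehat{f\rho_z}(1-i-j+ln)\Big].
\]
Let $R_\infty(z)$ be the term $l=0$, and put $\cD_\infty=\det(I-ZR_\infty)$.

The function $\cD_\infty$ is holomorphic on the connected set $\mathbb C\setminus\Sigma$, tends to $1$ at infinity, and satisfies $\cD_\infty(\bar z)=\overline{\cD_\infty(z)}$. By the residue theorem in the variable $e^{\iota\theta}$, the entries of $R_\infty$ are algebraic functions of $z$, and hence so is $\cD_\infty$. Puiseux's theorem gives, at every real $t$,
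\begin{equation}\label{eq:puiseux}
\cD_\infty(z)=c_t(z-t)^{\alpha_t}(1+o(1))\qquad(z\to t,\ \im z>0),
\end{equation}
with $c_t\ne0$ and $\alpha_t\in\mathbb Q$. The resulting estimate of $|\cD_\infty|$ extends to the lower half-plane by conjugation, and to real points outside $\Sigma$ by continuity. So the zeros of $\cD_\infty$ accumulate neither at $\Sigma$ nor at infinity. They form a finite set $\Lambda$; let $k_\zeta$ be their multiplicities.

Fix $M$ such that $\Sigma$, $\Lambda$ and all the spectra lie in $|z|<M$. By \eqref{eq:puiseux} and compactness, there is an exponent $\alpha>0$ such that
\begin{equation}\label{eq:lower}
|\cD_\infty(z)|\ge c\,\dist(z,\Sigma\cup\Lambda)^\alpha\qquad(|z|\le M+2,\ z\notin\Sigma).
\end{equation}
For the same reason, $\cD_\infty$ has no zeros and has a bounded continuous argument on some rectangle $|\re z|\le M+1$, $0<\im z\le y_0$.

\smallskip
\emph{Item f).} Let $|z|\le M+2$ and $\delta=\dist(z,\Sigma)\ge1/n$. The functions $z\rho_z$ and $f\rho_z$ are entries of $(zI-\Phi(\theta))^{-1}$, where
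\[
\Phi(\theta)=\begin{pmatrix}0&f(-\theta)\\f(\theta)&0\end{pmatrix}.
\]
For real $\theta$ this matrix is Hermitian, with eigenvalues in $\Sigma$. A Neumann series shows that $\|(zI-\Phi(\theta))^{-1}\|\le2/\delta$ on a strip $|\im\theta|\le c\delta$. Hence the $k$th Fourier coefficients of the two functions are at most $(2/\delta)e^{-c\delta|k|}$ in modulus. The entries of $R_n$ and $R_\infty$ are therefore $O(n)$, and they differ by $O(ne^{-c\delta n})$. Thus
\begin{equation}\label{eq:alias}
|\cD_n(z)-\cD_\infty(z)|\le Cn^{2m}e^{-c\delta n}.
\end{equation}
Put $\eta=C_1\log n/n$. If $C_1$ is large enough, \eqref{eq:lower} and \eqref{eq:alias} give
\begin{equation}\label{eq:ratio}
|\cD_n(z)/\cD_\infty(z)-1|\le\tfrac12\qquad\text{for }|z|\le M+2,\ \dist(z,\Sigma\cup\Lambda)\ge\eta .
\end{equation}
So every eigenvalue lies within $\eta$ of $\Sigma\cup\Lambda$. On a small fixed disc about $\zeta\in\Lambda$, the error in \eqref{eq:alias} is exponentially small. By Rouch\'e's theorem the disc contains exactly $k_\zeta$ eigenvalues, and by \eqref{eq:lower} they are exponentially close to $\zeta$.

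\smallskip
\emph{Item g).} We first show that, with $K=O(\log n)$ and for all real $t$,
\begin{equation}\label{eq:count}
n\nu((-\infty,t-\eta])-K\le\#\{j:\re\lambda_j\le t\}\le n\nu((-\infty,t+\eta])+K .
\end{equation}
Fix $t\in[-M,M]$. Choose a smooth $\phi$ with values in $[0,1]$, equal to $1$ on $[-M,t]$ and to $0$ outside $[-M-\eta,t+\eta]$. Choose a smooth even $\chi$ with values in $[0,1]$, equal to $1$ on $[-\eta,\eta]$ and to $0$ outside $[-2\eta,2\eta]$. We may take their $k$th derivatives to be $O(\eta^{-k})$ for $k=1,2$. Let $F(x+\iota y)=\phi(x)\chi(y)$ and $u=\log|\cD_n|$. Since $(2\pi)^{-1}\log|z|$ is the fundamental solution of the Laplacian and $u(\bar z)=u(z)$,
\begin{equation}\label{eq:green}
\sum_jF(\lambda_j)-\sum_kF(\mu_k)=\frac1\pi\iint_{y>0}u\,(\phi\chi''+\phi''\chi)\,dx\,dy .
\end{equation}

For large $n$, \eqref{eq:ratio} applies on the rectangle $|x|\le M+1$, $\eta\le y\le3\eta$. There $u\ge-C\log n$, and $\cD_n$ has a continuous argument $\vartheta$ bounded independently of $n$. The Cauchy--Riemann equation $u_y=-\vartheta_x$ and two integrations by parts give
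\[
\iint_{y>0}u\,\phi\chi''=-\iint_{y>0}\vartheta\,\phi'\chi'=O(1).
\]

To estimate the other term, let $0<y\le2\eta$ and $M_y=2m\log(1+\|Z\|/y)$. The function $M_y-u$ is superharmonic in the upper half-plane and nonnegative on $\im z\ge y$. So it dominates the Poisson integral of its values on the line $\im z=y$. For $|x_0|\le M$, the Poisson kernel at the point $x_0+3\iota\eta$ is at least $c/\eta$ on $|x-x_0|\le\eta$. Hence
\[
\int_{x_0-\eta}^{x_0+\eta}\big(M_y-u(x+\iota y)\big)\,dx\le C\eta\big(M_y-u(x_0+3\iota\eta)\big)\le C\eta(M_y+\log n).
\]
Now $|u|\le(M_y-u)+M_y$ on that line, and $\int_0^{2\eta}M_y\,dy=O(\eta\log n)$. So the integral of $|u|$ over $|x-x_0|\le\eta$, $0<y\le2\eta$ is $O(\eta^2\log n)$. Taking $x_0=-M$ and $x_0=t$ covers the support of $\phi''\chi$. Thus \eqref{eq:green} is $O(\log n)$, uniformly in $t$.

By Item f), $F(\lambda_j)=\phi(\re\lambda_j)$ for all but $O(1)$ indices. Together with \eqref{eq:arcs}, this proves the upper bound in \eqref{eq:count}, and the lower bound follows by using $t-\eta$ in place of $t$. The remaining values of $t$ are trivial.

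From \eqref{eq:count} we obtain
\begin{equation}\label{eq:quant}
\psi\Big(\frac{j-K}n\Big)-\eta\le\re\lambda_j\le\psi\Big(\frac{j+K}n\Big)+\eta ,
\end{equation}
each inequality being valid when the argument of $\psi$ lies in $(0,1]$.

It remains to handle the indices near the ends of the components of $\Sigma$. We claim that, for all but $O(1)$ indices, $\lambda_j$ lies within $\eta$ of the component that contains $\psi(j/n)$. If $\Sigma$ is connected, this is Item f). Otherwise take a fixed contour surrounding one component and no other point of $\Sigma\cup\Lambda$. By \eqref{eq:ratio}, the winding number of $\cD_n$ along it does not depend on $n$. By \eqref{eq:arcs}, the contour then surrounds $n/2+O(1)$ eigenvalues of $B$, and the claim follows from Item f).

Take such an index $j$. If $(j+K)/n$ lies in the same Lipschitz interval of $\psi$ as $j/n$, then \eqref{eq:quant} gives $\re\lambda_j\le\psi(j/n)+O(\log n/n)$. If not, $\psi(j/n)$ is within $O(K/n)$ of the right endpoint of its component, and the claim gives the same bound. The lower bound is analogous, and $|\im\lambda_j|\le\eta$.

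\smallskip
\emph{Item h).} The sets $\{\pm|f(\theta)|:0<\theta<\pi,\ \beta(\theta)>0\}$ and $\{\pm|f(\theta)|:0<\theta<\pi,\ \beta(\theta)<0\}$ are finite unions of intervals, and by assumption they are disjoint. So $\mathbb R$ splits into finitely many intervals, possibly points, on each of which $\nu_+$ or $\nu_-$ vanishes. We apply \eqref{eq:local} and \eqref{eq:arcs} to the intersections of these intervals with a half-line $\mathcal I$. This shows that $B$ has at least $n\nu(\mathcal I)-O(1)$ real eigenvalues in $\mathcal I$.

Use this for $(-\infty,t]$ and $(t,\infty)$. Since there are $n$ eigenvalues in all, only $O(1)$ are non-real, and \eqref{eq:count} holds with $\eta=0$ and $K=O(1)$. Then \eqref{eq:quant} gives the estimate for every $j$ farther than $K$ from $0$, $n/2$ and $n$. \hfill$\square$

\section{Examples}\label{sec:ex}

The two examples below are analytic, and both use PSFs with entries of either sign.

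\subsection{Persistent non-real outliers}

Let
\[
f=e^{2\iota\theta}(1+\tau\gamma),\qquad\gamma=2\iota(\sin5\theta-2\sin3\theta),
\]
with $\tau>0$ small, and write $A=A^R_n$, $B=B^R_n(f)$. Since $YA(f)Y=A(f(-\,\cdot))$, we have $B^2=K_0+\tau K_1+O(\tau^2)$ uniformly in $n$, where
\[
K_0=A(e^{-2\iota\theta})A(e^{2\iota\theta}),\qquad K_1=A(e^{-2\iota\theta})A(e^{2\iota\theta}\gamma)-A(e^{-2\iota\theta}\gamma)A(e^{2\iota\theta}).
\]
The matrix $K_0$ keeps $x_1,\dots,x_{n-2}$ and replaces $x_{n-1},x_n$ by $x_{n-2},x_{n-3}$, so $K_0^2=K_0$. For large $n$, the boundary rules give
\[
(K_1x)_1=-x_1+2x_2-2x_3+x_5,\qquad(K_1x)_2=-x_1+x_4,\qquad(K_1x)_3=-x_2+x_3 .
\]
All other rows of $K_1$ vanish, except for a bounded number at the right end. The leading $3\times3$ block has characteristic polynomial $t^3+t$.

It follows that $B^4-B^2=\tau L+O(\tau^2)$, where $L=K_0K_1+K_1K_0-K_1$ has the eigenvalue $\iota$. Moreover $L=L'\oplus0\oplus L''$, with $L'$ and $L''$ independent of $n$. So the resolvent of $L$ is bounded uniformly in $n$ on a small circle about $\iota$. For small $\tau$ and all large $n$, the matrix $B^4-B^2$ thus has an eigenvalue with imaginary part at least $\tau/2$. As $\|B\|$ is bounded, $B$ has an eigenvalue with $|\im\lambda|\ge c\tau$. Hence the set $\Lambda$ of Theorem \ref{th:1d} can contain non-real points, and by Lemma \ref{lem:reduction} this is so for both BCs.

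Now regard $f$ as a function of $\theta_1$ in $d$ dimensions, with $n_1=\un$. Then $B_\bn=B_{n_1}\otimes Y_{n_2}\otimes\cdots\otimes Y_{n_d}$ has at least $N/\un$ eigenvalues with $|\im\lambda|\ge c\tau$. So the order in Item d) is attained. Both orders in Item c) are attained as well, the second with a test function $F\ge0$ that vanishes on $\mathbb R$ and equals $1$ at those eigenvalues.

\subsection{The count of non-real eigenvalues}

Let $d=1$, take reflective BCs, and fix a polynomial $f$ with $\beta=\im f/\sin\theta\not\equiv0$. Adding an even polynomial $s$ to $f$ does not change $\beta$. We show that, for each $n$, some $s$ of degree less than $n$ produces at least $2\min(N_+,N_-)-O(1)$ non-real eigenvalues. So Item a) is sharp, up to a constant, among bounds that depend only on the odd part of the PSF.

Let $w_k=(\sin((i-\frac12)\xi_k))_{i=1}^n$. Then $Pv_k=\sin\xi_k\,w_k$ and $v_k^Tw_k=0$. For $j+k$ odd, summing the geometric series gives
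\[
v_j^Tw_k=\frac{2\cos(\xi_j/2)\sin(\xi_k/2)}{\cos\xi_j-\cos\xi_k}.
\]
In the normalized cosine basis, $B^R_n(f+s)$ is the sum of ${\rm diag}\big((-1)^k(\re f+s)(\xi_k)\big)$ and the matrix with entries
\[
M_{jk}=(-1)^j\beta(\xi_k)\sin\xi_k\,\frac{v_j^Tw_k}{\|v_j\|\|v_k\|}.
\]
For $j,k\ge1$ of opposite parity, $M_{jk}M_{kj}$ has the sign of $\beta(\xi_j)\beta(\xi_k)$.

Since $\beta$ has boundedly many zeros, there are $\min(N_+,N_-)-O(1)$ disjoint pairs $\{j,k\}$ with $M_{jk}M_{kj}<0$. By interpolation, choose $s$ so that the diagonal entries are $\ell t_k$, where the real numbers $t_k$ agree within each pair and are otherwise distinct. As $\ell\to\infty$, each pair gives two eigenvalues $\ell t_k\pm\sqrt{M_{jk}M_{kj}}+o(1)$, and these are non-real.

\section{Conclusions}\label{sec:end}

Finite differences reduce the flipped anti-reflective spectrum to reflective ones. For PSFs with a weight, the flipped matrices have an explicit symmetrizer. These two identities, combined with perturbation determinants, refine the distribution theorem of \cite{FFS} into counts of real eigenvalues and of outliers, rates of convergence and, for finitely supported PSFs in one dimension, estimates of individual eigenvalues. We have not settled the following points.
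\begin{itemize}
\item The proportion of real eigenvalues for two-dimensional PSFs without a weight, to which Items a) and b) do not apply.
\item Whether the logarithm in Items f) and g) is necessary when the condition of Item h) fails.
\item An analogue of Theorem \ref{th:1d} for $d\ge2$, where the outliers can be as many as the boundary pixels in order of magnitude.
\item The regularizing behaviour of MINRES applied with the symmetrizers $G_\bn^{BC}$, which are singular, and the preconditioned setting.
\end{itemize}

\end{document}
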